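\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\define}[1]{\textbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dsgwp}{d_{\mathrm{srGW},p}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\gv}{\mathsf{v}}
\newcommand{\ged}{\mathsf{e}}

\title{Generalized Dimension Reduction Is Hard to Approximate\\ for Generic Closed Targets of Dimension at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
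Manifold-valued multidimensional scaling asks for the map from an $n$-point metric space into a fixed Riemannian manifold that best preserves distances in the least-squares sense. Up to normalization, its optimal value is a semi-relaxed Gromov-Wasserstein (srGW) distance. We prove that on every closed connected manifold of dimension at least four, an open and dense set of Riemannian metrics makes this problem hard to approximate. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm estimates the optimal stress within a factor $n^{1-\varepsilon}$. If the data points carry weights, no polynomial factor is achievable. Analogous statements hold for the srGW $p$-distance for every finite $p$. The hardness follows from a second-order condition at a single point of the cut locus. We obtain the same conclusions for several standard targets, including the tori $\R^k/\Z^k$ and rotation groups $\mathrm{SO}(k)$ for $k\geq4$, and the projective spaces $\mathbb{CP}^k$ for $k\geq 2$.
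\end{abstract}

\section{Introduction}\label{sec:intro}

Data that record angles, rotations, subspaces or shapes are often better described by a closed manifold than by a Euclidean space. Given a finite metric space $X=\{x_1,\ldots,x_n\}$ and a Riemannian manifold $Y$, \define{manifold-valued multidimensional scaling (MDS)} looks for points $y_1,\ldots,y_n\in Y$ that minimize the \define{stress}
\begin{equation}\label{eqn:stress}
\sum_{i,j=1}^n\big(d_X(x_i,x_j)-d_Y(y_i,y_j)\big)^2 .
\end{equation}
Clark, Needham and Weighill \cite{CNW} showed that this is a semi-relaxed Gromov-Wasserstein (srGW) problem, and they used the connection to design a method that accepts a general target $Y$. Their method performs well in experiments. This raises the question of whether it, or any other efficient method for general targets, can be guaranteed to come close to the optimum.

There is reason to hope so. Hardness proofs for embedding problems usually prescribe distances along a sparse graph, whereas \eqref{eqn:stress} involves every pair with the same weight. For $Y=\R^k$ this density gives an additive approximation scheme, and a $(1+\varepsilon)$-approximation is expected \cite{ABH}. A fixed closed manifold is bounded and nearly Euclidean at small scales, so one might expect the same of it. We show that, from dimension four on, this expectation fails for a generic metric on every closed manifold. The reason is that the cut locus can hide a sparse graph inside a complete distance matrix.

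\paragraph{Contributions.} The target is always fixed, closed and connected. The hardness statements assume $\mathrm{P}\neq\mathrm{NP}$.

\begin{itemize}[leftmargin=*]
\item For an open and dense set of metrics on any manifold of dimension at least four, and for each $p\in[1,\infty)$, the srGW $p$-distance from uniformly weighted data cannot be approximated within $n^{1/p-\varepsilon}$ in polynomial time. For general weights, it cannot be approximated within any polynomial factor (Theorem~\ref{thm:main}).

\item We give a checkable sufficient condition. In dimension at least four, a single \emph{twisted cut pair} forces this hardness (Theorem~\ref{thm:criterion}), and an arbitrarily small conformal change of any metric creates such a pair (Theorem~\ref{thm:generic}).

\item We prove the same hardness for standard targets of dimension at least four: the tori $\R^k/\Z^k$, complex projective spaces, rotation groups, real Grassmannians other than projective spaces, and spherical space forms other than spheres and projective spaces (Theorem~\ref{thm:standard}).

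\item In every target, trilateration comes within a factor $O(n^{1/p})$, plus a discretization error, of any embedding with sufficiently dense image (Proposition~\ref{prop:upper}). Our hard instances use such embeddings, so the exponent $1/p$ is sharp for this comparison.
\end{itemize}

\section{Semi-Relaxed Gromov-Wasserstein Distance and Hardness of Approximation}\label{sec:hardness}

\paragraph{Semi-Relaxed GW Distances.} Throughout, $Y$ is a closed connected smooth Riemannian manifold of dimension $k\geq1$, with geodesic distance $d$. Let $(X,d_X)$ be an $n$-point metric space with a fully supported probability measure $\mu$, and let $p\in[1,\infty)$. The \define{$p$-distortion} of a map $f:X\to Y$ is
\[
\dis_p(f)=\frac12\Big(\sum_{x,x'\in X}\big|d_X(x,x')-d(f(x),f(x'))\big|^p\mu(x)\mu(x')\Big)^{1/p}.
\]
The \define{srGW $p$-distance} \cite{VC,CNW} minimizes the corresponding integral over all probability measures on $X\times Y$ with first marginal $\mu$. Since $X$ is finite and $Y$ is compact, \cite[Theorem 2]{CNW} gives
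\[
\dsgwp(X,Y)=\min_{f:X\to Y}\dis_p(f).
\]
For uniform $\mu$, the minimum of \eqref{eqn:stress} is therefore $4n^2\,d_{\mathrm{srGW},2}(X,Y)^2$.

\paragraph{Intractable Targets.} We regard $Y$ and $p$ as fixed. The input is $(X,d_X,\mu)$, given by rational numbers. An algorithm \define{approximates within a factor $\rho$} if it returns a number between $\dsgwp(X,Y)$ and $\rho\cdot\dsgwp(X,Y)$.

\begin{Definition}[Intractable Target]\label{def:intractable}
The target $Y$ is \define{intractable} if, for every $p\in[1,\infty)$, each of the following implies $\mathrm{P}=\mathrm{NP}$:
\begin{enumerate}[label=(\alph*)]
\item for some $\varepsilon\in(0,1/p)$, a polynomial-time algorithm approximates $\dsgwp(X,Y)$ within $n^{1/p-\varepsilon}$ whenever $\mu$ is uniform;
\item for some $b>0$, a polynomial-time algorithm approximates $\dsgwp(X,Y)$ within $n^b$ for general $\mu$.
\end{enumerate}
\end{Definition}

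For $p=2$, part (a) concerns approximation of the stress \eqref{eqn:stress} within $n^{1-2\varepsilon}$.

\begin{Theorem}[Generic Targets Are Intractable]\label{thm:main}
Let $M$ be a closed connected smooth manifold of dimension at least four. There is a set of smooth Riemannian metrics on $M$, open in the $C^\infty$ topology and dense in every conformal class, each of which makes $M$ an intractable target.
\end{Theorem}

This follows at once from Theorems~\ref{thm:criterion} and~\ref{thm:generic} below, which are proved in the Appendix.

\begin{Remark}
The hard instances satisfy the triangle inequality, and their distances and weights have $O(\log n)$ bits. No computability assumption is placed on $Y$. The reduction needs only $O(\log n)$ bits of information about the metric, and a theorem of Karp and Lipton \cite{KL} removes the need to know them.
\end{Remark}

\paragraph{An Upper Bound.} A subset of $Y$ is \define{$r$-dense} if every point of $Y$ is within distance $r$ of it. Placing each data point by its distances to a few landmarks gives the following guarantee.

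\begin{Proposition}\label{prop:upper}
For every $Y$ there are constants $r,C>0$ and an algorithm with the following property. Given $X$ with uniform measure, and a finite $\delta$-dense set $N\subset Y$ with its distance matrix, where $\delta\leq r$, it uses a number of operations polynomial in $n$ and $|N|$ and returns $f:X\to N$ such that
\[
\dis_p(f)\leq Cn^{1/p}\,\dis_p(f^*)+C\delta
\]
for every $f^*:X\to Y$ whose image is $r$-dense.
\end{Proposition}

In our reduction, the maps of small distortion have $r$-dense image, and the thresholds are at least $n^{-O(1)}$. Hence, for any target that we prove intractable and whose $\delta$-nets and distances can be computed in time polynomial in $1/\delta$, the exponent $1/p$ in Proposition~\ref{prop:upper} cannot be lowered unless $\mathrm{P}=\mathrm{NP}$.

\paragraph{Related Work.} Gromov-Wasserstein distances are due to M\'emoli \cite{Mem}, and the semi-relaxed version to Vincent-Cuaz et al.\ \cite{VC}. MDS with a general surface as target was studied in \cite{BBK}. The GW distance between two input spaces is NP-hard to compute \cite{BGP,Soh}. In our setting, one of the spaces is fixed and smooth.

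Most work on the complexity of MDS concerns Euclidean targets. Exact minimization of stress is NP-hard on the line \cite{CD}, where an $O(\log n)$-approximation is known \cite{Dha}. Demaine et al.\ \cite{DHKLU} rule out a fully polynomial approximation scheme for the Kamada-Kawai variant. Anderson, Bakshi and Hopkins \cite{ABH} give an additive approximation scheme for stress in each fixed dimension. If one counts the incorrect distances instead, there is a multiplicative scheme in each fixed dimension \cite{BDMN,Fan}. Matou\v{s}ek and Sidiropoulos \cite{MS} prove polynomial inapproximability in $\R^k$ for bi-Lipschitz distortion, which is a worst-case relative error and not an average additive one. We know of no earlier result that excludes a $(1+\varepsilon)$-approximation of \eqref{eqn:stress}, for fixed $\varepsilon$, in any fixed Riemannian target.

Several of our ideas have earlier sources. Saxe \cite{Saxe} encoded NP-hard problems by the sign choices in equations $|\alpha-\beta|=\kappa$. Edmonds \cite{Edm} proved that isometric embedding into $\ell_\infty^3$ is NP-complete, and there the non-smoothness of the norm plays a role similar to that of our cut locus. The rank condition in Definition~\ref{def:twisted} is a weak form of the rotational curvature condition of Phong and Stein \cite{PS}.

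\section{Connections to the Cut Locus}\label{sec:cut}

\paragraph{Simple Cut Pairs.} Call $(x,y)\in Y\times Y$ a \define{simple cut pair} if exactly two minimizing geodesics $\gamma_0,\gamma_1$ join $x$ to $y$, and the endpoints are not conjugate along either one. By the inverse function theorem, each $\gamma_r$ continues to a smooth family of geodesics with nearby endpoints. Let $\ell_r$ be the length function of this family. Limits of minimizing geodesics are minimizing, so near $(x,y)$ we have
\begin{equation}\label{eqn:min}
d=\min(\ell_0,\ell_1)=\ell_0+\min(0,\Phi),\qquad \Phi:=\ell_1-\ell_0 .
\end{equation}
Write $(e,e')$ for the gradient of $\ell_0$ at $(x,y)$, and $(g,g')$ for that of $\Phi$. The vectors $e$ and $e+g$ are distinct unit vectors, so
\begin{equation}\label{eqn:eg}
\ip{e}{g}=-|g|^2/2\neq0,\qquad \ip{e+g}{g}=|g|^2/2\neq 0,
\end{equation}
and likewise for $e',g'$. Let $B:T_xY\times T_yY\to\R$ be the mixed second derivative of $\Phi$ at $(x,y)$.

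\begin{Definition}[Twisted Cut Pair]\label{def:twisted}
A simple cut pair is \define{twisted} if
\begin{enumerate}[label=(T\arabic*)]
\item at each of $x$ and $y$, the two geodesics meet at an angle less than $\pi$;
\item the restriction of $B$ to $g^\perp\times g'^\perp$ has rank at least two.
\end{enumerate}
\end{Definition}

Multiplying $\Phi$ by a nonvanishing function only rescales the restricted form. Condition (T2) can therefore be checked with any defining function of the hypersurface $\{\Phi=0\}$.

\paragraph{A Local Criterion for Intractability.} One such pair is enough, whatever the rest of $Y$ looks like.

\begin{Theorem}[Cut Locus Criterion]\label{thm:criterion}
If $\dim Y\geq4$ and $Y$ has a twisted cut pair, then $Y$ is intractable.
\end{Theorem}

Here is the idea of the proof. We place three small clusters of points, one near $x$ and two near the cut locus of $x$. Each cluster lies almost in a hyperplane, and moving a point normal to its hyperplane leaves most distances unchanged to first order. The exceptions include the pairs with $\Phi<0$, for which $\ell_1$ takes over in \eqref{eqn:min}. Condition (T2) lets us arrange that these pairs form a prescribed sparse graph. Each of them imposes a linear equation on the normal displacements, and very close pairs within a cluster supply sign choices. Together these encode planar $3$-coloring. A fixed rigid set of lightly weighted points prevents the configuration from moving elsewhere in $Y$.

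\begin{Theorem}[Genericity]\label{thm:generic}
On a closed connected manifold of dimension at least four, the metrics that have a twisted cut pair form a $C^\infty$-open set which is dense in every conformal class.
\end{Theorem}

\section{Application to Standard Target Spaces}\label{sec:standard}

The targets used in practice are far from generic. Tori, projective spaces and lens spaces appear in topological dimension reduction \cite{Tor,Per,PP}, and $\mathbb{CP}^k$ is Kendall's space of planar shapes with $k+2$ landmarks \cite{Ken}. Their symmetry does not remove the obstruction.

\begin{Theorem}[Standard Targets]\label{thm:standard}
The following manifolds, with their standard metrics, are intractable:
\begin{enumerate}[label=(\roman*)]
\item every spherical space form $S^k/\Gamma$ with $k\geq4$ and $|\Gamma|\geq3$, including the lens spaces in this range;
\item the rotation groups $\mathrm{SO}(l)$ for $l\geq4$, and the Grassmannians of $j$-planes in $\R^l$ for $2\leq j\leq l-2$;
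\item the flat tori $\R^k/\Z^k$ for $k\geq4$;
\item the complex projective spaces $\mathbb{CP}^l$ for $l\geq2$.
\end{enumerate}
\end{Theorem}

Parts (i) and (ii) follow from Theorem~\ref{thm:criterion}. Parts (iii) and (iv) use direct constructions at pairs joined by more than two minimizing geodesics.

\begin{Remark}[Scope]
These are worst-case results for finite $p$. They say nothing about targets of dimension at most three, round spheres or round real projective spaces. A round sphere of dimension at least two has no simple cut pair, and the cut pairs of real projective space violate (T1). In particular, we do not claim hardness for the circle or the $2$-sphere, which are the closed targets used in the experiments of \cite{CNW}.
\end{Remark}

\appendix

\section{Proofs}\label{app:proofs}

Sections~\ref{sec:frames} and~\ref{sec:gadgets} reduce intractability to a local construction, which Section~\ref{sec:proof_criterion} carries out at a twisted cut pair. Constants may depend on $Y$ and $p$.

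\subsection{Rigid Frames}\label{sec:frames}

The first lemma is a simple form of a result of Katz and Katz \cite{KK}.

\begin{Lemma}\label{lem:trilateration}
Let $3\rho>0$ be less than the injectivity radius of $Y$. There is $r_0>0$ such that every finite $r_0$-dense set $A\subset Y$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $y,z\in Y$, we have $d(y,z)\leq2\max_{a\in A}|d(y,a)-d(z,a)|$.
\item For each $y$, the gradients at $y$ of the functions $d(\cdot,a)$, with $a\in A$ and $0<d(y,a)<2\rho$, span $T_yY$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $u$ be a unit vector at $y$. If $a=\exp_y(-\rho u)$, then $t\mapsto d(\exp_y(tu),a)$ has derivative $1$ on $[0,\rho]$. By compactness there is $r_0<\rho/4$, independent of $y$ and $u$, such that the derivative is at least $1/2$ on $[0,\rho]$ whenever $a$ is within $r_0$ of $\exp_y(-\rho u)$. This proves (ii), and it proves (i) when $d(y,z)\leq\rho$. If $d(y,z)>\rho$, take $a$ within $r_0$ of $y$. Then $d(z,a)-d(y,a)\geq d(y,z)-2r_0\geq d(y,z)/2$.
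\end{proof}

The next lemma gives a finite subset of $Y$ whose distances determine its position, with a linear error bound. It uses the familiar passage from infinitesimal to local rigidity of frameworks (cf.\ \cite{AR}). We also use the Myers-Steenrod theorem \cite{MySt}: the distance-preserving bijections of $Y$ form a compact Lie group acting smoothly.

\begin{Lemma}\label{lem:frame}
Let $Y_0\subset Y$ be dense and let $0<r\leq r_0$. There are a finite $r$-dense set $A\subset Y_0$ and a constant $C$ such that, for every $f:A\to Y$, some isometry $\iota$ of $Y$ satisfies
\[
\max_{a\in A}d(\iota f(a),a)\leq C\,\eta(f),\qquad \eta(f):=\max_{a,b\in A}|d(f(a),f(b))-d(a,b)|.
\]
\end{Lemma}

\begin{proof}
Fix a finite $r$-dense set $A_0\subset Y_0$. Call a pair \emph{short} if its distance lies in $(0,2\rho)$. For finite $A$ with $A_0\subset A\subset Y_0$, a \emph{flex} of $A$ is a family $\xi_a\in T_aY$ along which the distance of every short pair in $A$ has zero first variation. By Lemma~\ref{lem:trilateration}(ii), a flex that vanishes on $A_0$ is zero. Restriction of flexes between such sets is therefore injective.

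Choose $A_1$ whose space of flexes has the least dimension. A flex of $A_1$ then extends uniquely to every larger finite subset of $Y_0$, and hence to $Y_0$. Near any $y\in Y$, Lemma~\ref{lem:trilateration}(ii) provides $k$ points of $A_0$ whose distance functions are smooth coordinates. The flex equations with these $k$ points define a smooth vector field near $y$ that agrees with the extended flex on $Y_0$. By density, these local fields form a smooth field on $Y$ which satisfies the flex equation for every short pair. Its flow preserves short distances, so it consists of isometries.

Let $O\subset Y^{A_1}$ be the orbit of the inclusion map under the isometry group. It is a compact submanifold, and we have shown that its tangent space at the inclusion is the space of flexes of $A_1$. The smooth map recording the distances of the short pairs of $A_1$ thus has injective differential on the normal space to $O$. Let $U$ be a sufficiently small open tubular neighborhood of $O$. Any $f\in U$ can be moved by an isometry $\iota$ into the normal slice through the inclusion, and Taylor's theorem gives
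\begin{equation}\label{eqn:localrigid}
\max_{a\in A_1}d(\iota f(a),a)\leq C_1\,\eta(f).
\end{equation}

Next, there is a finite $A$, with $A_1\subset A\subset Y_0$, such that every distance-preserving $f:A\to Y$ has $f|_{A_1}\in U$. Otherwise, compactness of $Y^{Y_0}$ would give a distance-preserving $f:Y_0\to Y$ with $f|_{A_1}\notin U$. This extends to a distance-preserving self-map of the compact space $Y$, which must be onto. Then $f|_{A_1}\in O$, a contradiction.

By compactness of $Y^A$, there is $\eta_0>0$ such that $\eta(f)\leq\eta_0$ implies $f|_{A_1}\in U$. For such $f$ we have \eqref{eqn:localrigid}, and Lemma~\ref{lem:trilateration}(i), applied with $A_1$, gives $d(\iota f(a),a)\leq2(C_1+1)\eta(f)$ for all $a\in A$. If $\eta(f)>\eta_0$, it suffices that $C\geq\mathrm{diam}(Y)/\eta_0$.
\end{proof}

\subsection{From Gadgets to Hardness}\label{sec:gadgets}

Deciding whether a connected planar graph is $3$-colorable is NP-complete \cite{GJS}. From now on, $G$ is such a graph with at least one edge and at most $m\geq2$ vertices. The letter $P$ denotes a fixed power of $m$, which may change from line to line.

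An \define{incidence} is a pair $(\gv,\ged)$, where $\gv$ is an endpoint of the edge $\ged$. For each edge, give one of its two incidences the label $\kappa_{\gv\ged}=1$ and the other the label $\kappa_{\gv\ged}=3$. An \define{$\eta$-solution} is a family of real numbers $\alpha_\gv,\beta_\ged$ such that
\[
\big|\,|\alpha_\gv-\beta_\ged|-\kappa_{\gv\ged}\big|\leq\eta\qquad\text{for every incidence.}
\]
The following is a form of the classical description of colorings by potentials (cf.\ \cite{Min}).

\begin{Lemma}\label{lem:color}
If $G$ is $3$-colorable, it has a $0$-solution with values in $[-5,5]$. If $G$ has a $\frac1{4m}$-solution, it is $3$-colorable.
\end{Lemma}

\begin{proof}
Use the colors $\alpha_\gv\in\{0,2,4\}$. The difference across an edge lies in $\{\pm2,\pm4\}=\{\pm1\pm3\}$, so a suitable $\beta_\ged$ exists. Conversely, given a $\frac1{4m}$-solution, round the difference of $\alpha$ across each oriented edge to the nearest element of $\{\pm2,\pm4\}$. Each rounding error is at most $\frac1{2m}$. The rounded values around a simple cycle sum to an integer of absolute value at most $\frac12$, hence to zero. They are therefore the differences of a function with even integer values. Half of this function, reduced modulo $3$, is a proper coloring.
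\end{proof}

\begin{Definition}\label{def:gadget}
The target $Y$ \define{has gadgets} if there are positive integers $c,c'$ and a dense set $Y_0\subset Y$ with the following property. For every $m$ and $G$ and every integer $K\geq m^c$, with $h=K^{-c'}$, there are points $(q_i)_{i\in V}$ in $Y$, with $|V|\leq m^c$, and a symmetric matrix $(D_{ij})_{i,j\in V}$ with zero diagonal, such that:
\begin{enumerate}[label=(G\arabic*)]
\item If $G$ is $3$-colorable, there are points $q_i'$ with $d(q_i',q_i)\leq m^ch$ and $|d(q_i',q_j')-D_{ij}|\leq h/K$ for all $i,j$.
\item If there are points $q_i'$ with $d(q_i',q_i)\leq K^2h$ and $|d(q_i',q_j')-D_{ij}|\leq m^{-c}h$ for all $i,j$, then $G$ is $3$-colorable.
\item For each fixed finite $A\subset Y_0$, the numbers $D_{ij}$ and $d(q_i,a)$, $a\in A$, can be computed to within $h/(2K)$ in time polynomial in $K$, given the first $O(\log K)$ bits of finitely many real constants that depend only on $Y$ and $A$.
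\end{enumerate}
\end{Definition}

Condition (G2) concerns only configurations near $(q_i)$. A rigid frame will exclude all others.

\begin{Proposition}\label{prop:gadget}
If $Y$ has gadgets, then $Y$ is intractable.
\end{Proposition}

\begin{proof}
Fix $A\subset Y_0$ as in Lemma~\ref{lem:frame}, with $r=r_0/3$. Let $K=m^J$, where $J$ is a large constant, and let $R=\lceil K^p\rceil$. The powers $P,P_1,P_2$ of $m$ in this proof do not depend on $J$.

\emph{The instance.} Let $X$ consist of $A$ and of $R$ copies of each $i\in V$, with uniform measure. Thus $n=R|V|+|A|$ and $R\leq n\leq PR$. For distinct $x,x'\in X$, define a target value $D$ and a tolerance $t$ as follows.
\begin{itemize}
\item If $x,x'$ are copies of $i,j\in V$, where $i=j$ is allowed, then $D=D_{ij}$ and $t=h/K$.
\item For a copy of $i$ and a point $a\in A$, let $D=d(q_i,a)$. For $a,b\in A$, let $D=d(a,b)$. In both cases $t=m^ch$.
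\end{itemize}
Using (G3), compute for each pair a rational length in $[D+2t,D+3t]$. Reject $G$ if some length is not positive. Otherwise let $d_X$ be the shortest-path metric of these lengths. Reject $G$ if, for some pair, $d_X$ is more than $4t$ below the length. If $G$ is not rejected, then $|d_X-D|\leq3t$ for every pair.

\emph{Colorable graphs.} Let $f$ fix $A$ and send the copies of $i$ to the point $q_i'$ of (G1). Then $|d(f(x),f(x'))-D|\leq t$, so each length exceeds $d(f(x),f(x'))$ by an amount in $[t,4t]$. By the triangle inequality in $Y$, the distance $d_X(x,x')$ lies between $d(f(x),f(x'))$ and the length. Hence $G$ is not rejected, and $f$ has error at most $4t$ on each pair. The pairs that meet $A$ have total mass at most $2|A|/n\leq2|A|K^{-p}$. It follows that
\begin{equation}\label{eqn:yes}
\dsgwp(X,Y)\leq\dis_p(f)\leq P_1h/K .
\end{equation}
Note that the image of $f$ is $r$-dense.

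\emph{Non-colorable graphs.} Suppose that $G$ is not rejected, and let $f:X\to Y$ be any map. Put $\eta=2\dis_p(f)$ and $\Delta(x,x')=|d_X(x,x')-d(f(x),f(x'))|$. Choose one copy $x_i$ of each $i$, uniformly and independently. The expectation of
\[
R^2\sum_{i\neq j}\Delta(x_i,x_j)^p+R\sum_{i,a}\Delta(x_i,a)^p+\sum_{a,b}\Delta(a,b)^p
\]
is at most $n^2\eta^p$. Since $R\leq 2K^p$, some choice satisfies
\[
\Delta(x_i,x_j)\leq P\eta,\qquad \Delta(x_i,a)\leq PK^2\eta,\qquad \Delta(a,b)\leq PK^2\eta
\]
for all $i,j,a,b$. By Lemma~\ref{lem:frame}, after composing $f$ with an isometry we have $d(f(a),a)\leq P(K^2\eta+h)$ on $A$. A bound of the same form follows for $|d(f(x_i),a)-d(q_i,a)|$. Lemma~\ref{lem:trilateration}(i) then gives the first of the estimates
\[
d(f(x_i),q_i)\leq P(K^2\eta+h),\qquad |d(f(x_i),f(x_j))-D_{ij}|\leq P\eta+3h/K,
\]
and the second is immediate. For a suitable $P_2$ and large $J$, the bound $\dis_p(f)\leq h/P_2$ therefore implies the hypothesis of (G2). So if $G$ is not $3$-colorable, then
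\begin{equation}\label{eqn:no}
\dsgwp(X,Y)>h/P_2 .
\end{equation}

\emph{Conclusion.} The ratio of the thresholds in \eqref{eqn:no} and \eqref{eqn:yes} is $K/(P_1P_2)$, while $n^{1/p-\varepsilon}\leq PK^{1-p\varepsilon}$. For large $J$, an algorithm as in Definition~\ref{def:intractable}(a) thus decides $3$-colorability in polynomial time, given $R$ and the leading bits of the constants in (G3) and of the distances within $A$. This advice has $O(\log m)$ bits, and it is the same for all graphs with at most $m$ vertices. Hence $\mathrm{NP}\subset\mathrm{P}/\log$. Karp and Lipton \cite{KL} proved that this inclusion implies $\mathrm{P}=\mathrm{NP}$.

For Definition~\ref{def:intractable}(b), take $X=V\sqcup A$. Give each point of $V$ mass $R/N$ and each point of $A$ mass $1/N$, where $N=R|V|+|A|$. The argument above, with $N$ in place of $n$ and no choice of copies, gives \eqref{eqn:yes} and \eqref{eqn:no}. Now $n\leq P$, so the ratio exceeds $n^b$ for large $J$.
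\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}\label{sec:proof_criterion}

We first choose the centers of the three clusters and their hyperplanes.

\begin{Lemma}\label{lem:centers}
Suppose that $k\geq4$ and that $Y$ has a twisted cut pair. Then there are distinct points $o_0,o_1,o_2$ and hyperplanes $W_r\subset T_{o_r}Y$, with unit normals $\nu_r$, such that $(o_0,o_1)$ and $(o_0,o_2)$ are simple cut pairs. Writing $e_r,e_r',g_r,g_r',B_r$ for the data of $(o_0,o_r)$, the following hold for $r=1,2$.
\begin{enumerate}[label=(\alph*)]
\item The function $d$ is smooth near $(o_1,o_2)$, and its gradient $(a_1,a_2)$ there lies in $W_1\times W_2$.
\item We have $e_r\in W_0$, $e_r'\in W_r$, $g_r\notin W_0$ and $g_r'\notin W_r$. The vectors $\nu_0,g_1,g_2$ are linearly independent.
\item There are linear maps $S_r:\R^2\to W_0\cap g_r^\perp$ and $S_r':\R^2\to W_r\cap g_r'^\perp$ with
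\[
B_r(S_ru,S_r'w)=-2\ip uw,\qquad S_1(1,0)=S_2(1,0),\qquad \ip{g_{3-r}}{S_r(0,1)}>0 .
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $(x,y)$ be twisted. By (T1) and \eqref{eqn:eg}, the vector $e+g/2$ is a nonzero element of $g^\perp$, and similarly at $y$. Choose hyperplanes $H\subset g^\perp$ and $H'\subset g'^\perp$ such that $B$ has rank at least two on $H\times H'$. This is possible because their dimension is $k-2\geq2$. After a small perturbation, $e+g/2\notin H$ and $e'+g'/2\notin H'$.

Put $W=H+\R e$ and $W'=H'+\R e'$. By \eqref{eqn:eg}, these are hyperplanes with $W\cap g^\perp=H$ and $W'\cap g'^\perp=H'$. If $g$ were in $W$, then $e+g/2$ would be in $H$. So $g\notin W$, and likewise $g'\notin W'$. Set $o_0=x$, $o_1=y$ and $W_0=W$.

Near $y$, the set $\Sigma=\{z:\Phi(x,z)=0\}$ is a hypersurface with tangent space $g'^\perp$ at $y$. Consider the map $z\mapsto\nabla_x\ell_0(x,z)$ into the unit sphere of $T_xY$. Up to sign, it is a local inverse of $\exp_x$ followed by normalization. Its differential at $y$ is thus onto, with kernel $\R e'$. Since $e'\notin g'^\perp$, its restriction to $\Sigma$ is a local diffeomorphism. Hence
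\[
\Sigma'=\{z\in\Sigma:\nabla_x\ell_0(x,z)\in W\}
\]
is a hypersurface in $\Sigma$. The space $T_y\Sigma'\cap H'$ has codimension at most one in $H'$, so it contains a unit vector $w$ for which $B(\cdot,w)$ is nonzero on $H$. Take a curve $y(t)$ in $\Sigma'$ with $y(0)=y$ and velocity $w$. Set $o_2=y(t)$, where $t>0$ is small. Then $e_1,e_2\in W_0$ and $g_1,g_2\notin W_0$.

Define $b\in T_xY$ by $\ip b\cdot=B(\cdot,w)$, so that $g_1=g$ and $g_2=g+tb+o(t)$. The orthogonal complement of $\{\nu_0,g\}$ is $H$, and $b$ is not orthogonal to $H$. So $\nu_0,g,b$ are independent. For small $t$, the vectors $\nu_0,g_1,g_2$ are therefore independent, and their orthogonal complement tends to $H\cap b^\perp$ as $t\to0$.

By the rank assumption, there is $\tau\in H\cap b^\perp$ with $B(\tau,\cdot)\neq0$ on $H'$. Choose also $\sigma\in H$ with $\ip b\sigma>0$. The functionals $B(\tau,\cdot)$ and $B(\sigma,\cdot)$ on $H'$ are independent, since only the first vanishes at $w$. Put $\sigma_1=\sigma$, and choose
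\[
\tau(t)\in\{\nu_0,g_1,g_2\}^\perp\ \text{ with }\tau(t)\to\tau,\qquad \sigma_2\in\{\nu_0,g_2\}^\perp\ \text{ with }\sigma_2\to-\sigma .
\]
Both $\ip{g_2}{\sigma_1}$ and $\ip{g_1}{\sigma_2}=\ip{g_1-g_2}{\sigma_2}$ equal $t\ip b\sigma+o(t)$, which is positive. Define $S_r(1,0)=\tau(t)$ and $S_r(0,1)=\sigma_r$.

Finally, $d$ is smooth near $(o_1,o_2)$ for small $t$. As $t\to0$, we have $a_r\to\pm w$ and $e_r'\to e'$, and these limits are independent vectors of $W'$. We can thus choose hyperplanes $W_r$ that contain $a_r$ and $e_r'$ and tend to $W'$. Then $g_r'\notin W_r$ for small $t$, and $W_r\cap g_r'^\perp\to H'$. So $B_r(\tau(t),\cdot)$ and $B_r(\sigma_r,\cdot)$ are independent on $W_r\cap g_r'^\perp$, and this gives $S_r'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Fix the data of Lemma~\ref{lem:centers}. By Proposition~\ref{prop:gadget}, it is enough to construct gadgets. The integer $c$ is chosen last. In this proof, the implied constants and the powers $P$ do not depend on it.

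\emph{Step 1: drawing $G$ on two pages.} Embed $G$ in the sphere. Take a small disk around each vertex, and join these disks by thin bands that run beside the edges of a spanning tree. The union is a disk whose boundary crosses each edge exactly twice, once near each endpoint. Number the crossings $1,\ldots,L$ along the boundary. This numbers the incidences, in polynomial time, and $L\leq6m$. Write $\kappa_l$ for the label of the $l$th incidence.

Let $\pi_1$ partition the incidences by vertex, and let $\pi_2$ partition them by edge. The blocks of $\pi_1$ are connected by disjoint stars inside the disk, and those of $\pi_2$ by disjoint arcs outside it. Both partitions are therefore non-crossing. Add the block $\{L+1,L+2\}$ to each of them, with $\kappa_{L+1}=\kappa_{L+2}=0$.

For a block with least element $l_-$ and greatest element $l_+$, define its \emph{comb} to be the subgraph of the grid $\Z^2$ formed by
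\[
[l_-,l_+]\times\{l_+-l_-\}\qquad\text{and}\qquad \{l\}\times[0,l_+-l_-]\quad\text{for $l$ in the block.}
\]
Each comb is connected. Two blocks of the same partition either have disjoint spans, or one lies between consecutive elements of the other and has a lower comb. So the combs of each partition are pairwise disjoint.

\emph{Step 2: the points.} In normal coordinates at $(o_0,o_r)$, write
\[
\Phi(\xi,\xi')=\ip{g_r}\xi+\ip{g_r'}{\xi'}+Q_r(\xi)+Q_r'(\xi')+B_r(\xi,\xi')+O(|\xi|^3+|\xi'|^3),
\]
where $Q_r,Q_r'$ are quadratic forms. Each index $i\in V$ will have a \emph{center} $o_r$, a \emph{coarse position} $\xi_i\in W_r$ and a \emph{fine position} $\phi_i\in T_{o_r}Y$. There are three kinds of index.
\begin{itemize}
\item There are $k$ \emph{posts}, with center $o_0$ and fine position $0$. Their coarse positions are fixed, affinely span $W_0$, and have positive inner product with both $g_1$ and $g_2$.
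\item For each vertex $u$ of a comb of $\pi_r$ there is a \emph{node} $(r,u)$, with center $o_0$ and coarse position $\xi=S_ru$. Its fine position is the shortest $\phi\in W_0$ with
\[
\ip{g_r}\phi+Q_r(\xi)=|u|^2,\qquad \ip{g_{3-r}}\phi+Q_{3-r}(\xi)=|u|^2+1 .
\]
\item For each edge of a comb of $\pi_r$, with midpoint $w$, there is a \emph{link} $(r,w)$, with center $o_r$ and coarse position $\xi=S_r'w$. Its fine position is the multiple $\phi$ of $g_r'$ with $\ip{g_r'}\phi+Q_r'(\xi)=|w|^2-1$.
\end{itemize}
Posts and nodes exist because $g_1,g_2$ define independent functionals on $W_0$. We have $|V|=O(m^2)$, $|\xi_i|=O(m)$ and $|\phi_i|=O(m^2)$.

A link $(r,w)$ is \emph{attached} to the two nodes $(r,u)$ with $|u-w|=1/2$. The nodes $i=(1,(l,0))$ and $j=(2,(l,0))$ form the $l$th \emph{switch}. They have the same coarse position, and $\omega=\phi_i-\phi_j\in W_0$ does not depend on $l$. All other pairs with a common center have coarse positions at least a constant apart. Indeed, the nodes lie in the lattice generated by the independent vectors $S_1(1,0)$, $S_1(0,1)$, $S_2(0,1)$, the links lie in $S_r'(\frac12\Z^2)$, and the posts are at a fixed positive distance from $g_1^\perp\cup g_2^\perp$.

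Put $s=K^{-6}$ and $h=s^2$. For a tangent vector $\delta_i$ at the center $o$ of $i$, let
\[
q_i(\delta_i)=\exp_o\big(s\xi_i+s^2(\phi_i+\delta_i)\big),\qquad q_i=q_i(0).
\]

\emph{Step 3: the distances.} Let $i$ have center $o_0$ and let $j=(r,w)$ be a link. If $i$ is a post, or a node $(3-r,u)$ with $u$ off the horizontal axis, then $\ip{g_r}{\xi_i}$ is at least a positive constant. For every other node, $\xi_i=S_ru$ and $\ip{g_r}{\xi_i}=0$. In that case $\Phi(q_i,q_j)$ has no term of order $s$, and its coefficient of $s^2$ is
\[
\Phi_{ij}=\begin{cases}|u-w|^2-1&\text{if }i=(r,u),\\ |u-w|^2&\text{if }i=(3-r,u).\end{cases}
\]
Thus $\Phi_{ij}=-3/4$ if $j$ is attached to $i$, and $\Phi_{ij}\geq1/4$ otherwise.

Take $c$ large enough that $|\xi_i|,|\phi_i|\leq K$. We claim that, uniformly for $|\delta_i|,|\delta_j|\leq2K^2$,
\begin{equation}\label{eqn:expansion}
d\big(q_i(\delta_i),q_j(\delta_j)\big)=E_{ij}+hF_{ij}(\delta)+O(hK^{-2}).
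\end{equation}
Here $E_{ij}$ does not depend on $\delta$ and is zero for a switch, and $F_{ij}(\delta)$ is given by the following table.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l}
\text{pair }(i,j)&F_{ij}(\delta)\\ \hline
\text{a switch}&|\omega+\delta_i-\delta_j|\\
\text{same center, not a switch}&\ip{\xi_i-\xi_j}{\delta_i-\delta_j}/|\xi_i-\xi_j|\\
\text{centers }o_1,o_2&\ip{a_1}{\delta_i}+\ip{a_2}{\delta_j}\\
\text{centers }o_0,o_r,\ \ip{g_r}{\xi_i}>0&\ip{e_r}{\delta_i}+\ip{e_r'}{\delta_j}\\
\text{centers }o_0,o_r,\ \ip{g_r}{\xi_i}=0&\ip{e_r}{\delta_i}+\ip{e_r'}{\delta_j}+\min\big(0,\Phi_{ij}+\ip{g_r}{\delta_i}+\ip{g_r'}{\delta_j}\big)
\end{array}
\]
To see this, note that all the tangent vectors being exponentiated have length at most $2sK$. At a common center, $d$ therefore differs from the Euclidean distance in normal coordinates by $O(s^3K^3)$. This gives the first row. Linearizing the Euclidean norm at $s(\xi_i-\xi_j)$ costs a further $O(s^3K^4)$ and gives the second. The remaining rows come from the second-order Taylor expansions of $d$ at $(o_1,o_2)$, and of $\ell_0$ and $\Phi$ at $(o_0,o_r)$, together with \eqref{eqn:min}. The cubic remainders, and the quadratic terms that involve $\phi+\delta$, are $O(s^3K^3)$. In the fourth row $\Phi>0$, because its term of order $s$ dominates. Since $s^3K^4=hK^{-2}$, the claim follows.

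Define
\[
D_{ij}=h\sqrt{|\omega|^2+\lambda^2\kappa_l^2}\quad\text{for the $l$th switch, where }\lambda=\tfrac1{80},
\]
and $D_{ij}=E_{ij}+hF_{ij}(0)$ for every other pair. These numbers are obtained from finitely many real constants by arithmetic operations and square roots, with denominators bounded below. Let $Y_0$ be the complement of the three centers and their cut loci, which is dense. For $a\in Y_0$, the second-order Taylor polynomial of $d(\cdot,a)$ at the center of $i$ gives $d(q_i,a)$ up to $O(s^3K^3)=O(hK^{-3})$. This proves (G3).

\emph{Step 4: proof of (G1).} Take the $0$-solution of Lemma~\ref{lem:color}. Give the comb of a vertex $\gv$ the value $\alpha_\gv$, the comb of an edge $\ged$ the value $\beta_\ged$, and the two extra combs the value $0$. On a comb of $\pi_r$ with value $z$, set
\[
\delta=\lambda z\,\nu_0\ \text{ at nodes},\qquad \delta=-\lambda z\,\frac{\ip{g_r}{\nu_0}}{\ip{g_r'}{\nu_r}}\,\nu_r\ \text{ at links}.
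\]
Set $\delta=0$ at posts. All these displacements are normal to the hyperplanes $W_r$. So the linear terms outside the minimum in the last four rows of the table vanish. The quantity $\ip{g_r}{\delta_i}+\ip{g_r'}{\delta_j}$ is zero for an attached pair, and it always has absolute value at most $10\lambda|g_r|\leq1/4$. Hence $F_{ij}(\delta)=F_{ij}(0)$ except at switches. At the $l$th switch, $F_{ij}(\delta)=\sqrt{|\omega|^2+\lambda^2\kappa_l^2}$. By \eqref{eqn:expansion}, the points $q_i(\delta_i)$ satisfy (G1) when $c$ is large.

\emph{Step 5: proof of (G2).} Points as in (G2) have the form $q_i(\delta_i)$ with $|\delta_i|\leq2K^2$. By \eqref{eqn:expansion}, each $F_{ij}(\delta)$ is within $\eta:=2m^{-c}$ of $(D_{ij}-E_{ij})/h$. Write $\approx$ for equality up to $P\eta$. For posts and nodes, let $\bar\delta_i$ be the orthogonal projection of $\delta_i$ to $W_0$.

The posts form a fixed nondegenerate simplex in $W_0$. The linear map that sends displacements of its vertices to first variations of its edge lengths has kernel equal to the infinitesimal rigid motions. By the second row of the table, there is thus an affine map $T:W_0\to W_0$, with skew-symmetric linear part, such that $\bar\delta_j\approx T(\xi_j)$ at each post. For a node $i$ and a post $j$, the same row gives $\ip{\xi_i-\xi_j}{\bar\delta_i-T(\xi_i)}\approx0$. The differences of the posts span $W_0$, so subtracting these relations yields
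\begin{equation}\label{eqn:inplane}
\bar\delta_i\approx T(\xi_i)\qquad\text{for all posts and nodes }i .
\end{equation}

Let $j$ be a link with center $o_r$. By the fourth row, and because $e_r\in W_0$, the affine function $\xi\mapsto\ip{e_r}{T(\xi)}+\ip{e_r'}{\delta_j}$ is $\approx0$ at the posts. Each node is an affine combination of the posts with coefficients $O(m)$. Hence $\ip{e_r}{\delta_i}+\ip{e_r'}{\delta_j}\approx0$ for every node $i$. If $j$ is attached to $i$, the last row now gives
\[
\min\big(0,-\tfrac34+\ip{g_r}{\delta_i}+\ip{g_r'}{\delta_j}\big)\approx-\tfrac34 .
\]
For large $c$ the error is less than $3/4$, so $\ip{g_r}{\delta_i}\approx-\ip{g_r'}{\delta_j}$. Therefore the numbers
\[
z_{r,u}:=\frac{\ip{g_r}{\delta_{(r,u)}}}{\ip{g_r}{\nu_0}}
\]
are constant on each comb of $\pi_r$, up to $P\eta$.

At the $l$th switch $(i,j)$, put $t_l=\ip{\delta_i-\delta_j}{\nu_0}$. By \eqref{eqn:inplane}, $\bar\delta_i\approx\bar\delta_j$. The first row then gives $t_l^2\approx\lambda^2\kappa_l^2$, so
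\begin{equation}\label{eqn:switch}
\big|\,|t_l|-\lambda\kappa_l\big|\leq P\sqrt\eta .
\end{equation}
The coarse position of this switch is $l\,S_1(1,0)$, and $T$ is affine. By \eqref{eqn:inplane} again, there are real numbers $b_0,b_1$, independent of $l$, with
\[
z_{1,(l,0)}-z_{2,(l,0)}\approx t_l+b_0+b_1l .
\]
The switches $L+1$ and $L+2$ lie on the same two combs and have label $0$. Subtracting their equations and using \eqref{eqn:switch} gives $|b_1|\leq P\sqrt\eta$.

For each vertex $\gv$, let $\alpha_\gv=(z_{1,u}-b_0)/\lambda$ for some $u$ on its comb. For each edge $\ged$, let $\beta_\ged=z_{2,u}/\lambda$ for some $u$ on its comb. By \eqref{eqn:switch}, these numbers form a $P\sqrt\eta$-solution. Choose $c$ so large that $P\sqrt\eta\leq\frac1{4m}$. Lemma~\ref{lem:color} then shows that $G$ is $3$-colorable.
\end{proof}

\subsection{Proof of Theorem \ref{thm:generic}}

\begin{proof}
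\emph{Openness.} Let $(x,y)$ be a simple cut pair. By the implicit function theorem, the functions $\ell_0,\ell_1$ persist for nearby metrics and vary continuously in $C^2$. As the metric and the endpoints converge to the original ones, minimizing geodesics subconverge to $\gamma_0$ or $\gamma_1$. So for nearby metrics and endpoints, every minimizing geodesic belongs to one of the two families. Since $g'\neq0$, the new function $\Phi(x,\cdot)$ has a zero near $y$, and this gives a simple cut pair. Conditions (T1) and (T2) are open.

For density we make three small conformal changes. Each replaces the current metric $\mathfrak m$ by $(1+t\psi)^2\mathfrak m$, for a smooth function $\psi$ and an arbitrarily small $t>0$.

\emph{A simple cut pair.} Fix $x$, and let $y$ be a farthest point from $x$. If only one minimizing geodesic joined them, the first variation formula would show that $d(x,\cdot)$ increases along its continuation. So there are two, $\gamma_0$ and $\gamma_1$, and they meet only at their endpoints. Choose $\psi\geq0$ with zero set exactly $\gamma_0\cup\gamma_1$, and equal to the squared distance from $\gamma_r$ near the midpoint of $\gamma_r$.

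In the new metric, $\gamma_0$ and $\gamma_1$ keep their length, and they are the only minimizing geodesics from $x$ to $y$. The new index form of $\gamma_r$, on fields $Z$ that vanish at the endpoints, is the old one plus $t\int\mathrm{Hess}\,\psi(Z,Z)$. Both terms are nonnegative. A null vector of their sum is therefore an old normal Jacobi field that vanishes near the midpoint, so it is zero. Thus $(x,y)$ is a simple cut pair.

In the next two steps, $\psi$ is supported near the midpoint of $\gamma_1$ and away from $\gamma_0$. Then $\ell_0$ does not change near $(x,y)$, and the function $\Phi_t$ of the new metric satisfies
\[
\Phi_t=\Phi+t\,I\psi+O(t^2)\quad\text{in }C^2,
\]
where $I\psi$ is the integral of $\psi$ over the geodesics in the family of $\gamma_1$. For $\xi\in T_xY$, let $J_\xi$ be the normal part of the Jacobi field along $\gamma_1$ with endpoint values $\xi$ and $0$. For $\xi'\in T_yY$, define $J'_{\xi'}$ in the same way with endpoint values $0$ and $\xi'$. There are no conjugate points on $\gamma_1$. So at the midpoint, $\xi\mapsto J_\xi$ and $\xi'\mapsto J'_{\xi'}$ map onto the normal space, with kernels $\R(e+g)$ and $\R(e'+g')$. Below, $\chi\geq0$ is a bump function concentrated near the midpoint, with integral $1$ along $\gamma_1$.

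\emph{Condition (T1).} Choose $\psi$ so that $\psi=0$ and $\nabla\psi=\chi\nu$ along $\gamma_1$, where $\nu$ is a parallel unit normal field. Then $I\psi(x,y)=0$, and the partial differentials of $I\psi$ at $(x,y)$ are
\[
\xi\mapsto\int\chi\ip\nu{J_\xi},\qquad \xi'\mapsto\int\chi\ip\nu{J'_{\xi'}} .
\]
Both are nonzero if $\chi$ is sufficiently concentrated. Since $\Phi_t(x,y)=O(t^2)$, the new metric has a simple cut pair $(x,y_t)$ with $d(y_t,y)=O(t^2)$. At this pair, each partial gradient of $\ell_0+\ell_1$ equals its old value, plus $t$ times a nonzero vector, plus $O(t^2)$. Both are therefore nonzero for small $t>0$, which is (T1).

\emph{Condition (T2).} Now let $(x,y)$ be a simple cut pair that satisfies (T1) but not (T2). Take $\psi=\frac12\chi\,d(\cdot,\gamma_1)^2$. Then $\gamma_1$ remains a geodesic of the same length. So $(x,y)$ remains a simple cut pair with the same $e,e',g,g'$, and $B$ becomes
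\[
B+tB_*+O(t^2),\qquad B_*(\xi,\xi')=\int\chi\ip{J_\xi}{J'_{\xi'}} .
\]
By \eqref{eqn:eg}, $e+g\notin g^\perp$ and $e'+g'\notin g'^\perp$. Hence $B_*$ is nondegenerate on $g^\perp\times g'^\perp$ if $\chi$ is sufficiently concentrated. On this product $B$ has rank at most one, and $\dim g^\perp\geq3$. So $B$ vanishes on $\Pi\times g'^\perp$ for some $2$-plane $\Pi\subset g^\perp$. There the new form is $tB_*+O(t^2)$, which has rank two for small $t>0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:standard}}

\begin{proof}[Proof of (i)]
Fix $y\in S^k$. Its Dirichlet domain $\{x:\ip x{y-\gamma y}\geq0\text{ for all }\gamma\in\Gamma\}$ occupies a fraction $1/|\Gamma|<1/2$ of the sphere. It therefore has at least two facets, and one of them belongs to an element $\gamma\neq\pm I$. Distinct elements define distinct hyperplanes, since no three points of a sphere are collinear. So a generic point $x$ of this facet has exactly two nearest points in $\Gamma y$, namely $y$ and $\gamma y$, at distance less than $\pi$. This gives a simple cut pair, and nearby the hypersurface $\{\Phi=0\}$ is defined by
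\[
\ip x{\Lambda y}=0,\qquad \Lambda=I-\gamma .
\]
The action is free, so $\Lambda$ is invertible. The vectors $y$ and $\gamma y$ are always independent, since $\gamma y=-y$ would force $\gamma^2=I$ and then $\gamma=-I$.

Condition (T1) can fail only if $x\in\mathrm{span}(y,\gamma y)$ or $y\in\mathrm{span}(x,\gamma^{-1}x)$. Such pairs form a set of dimension $k+1<2k-1$, so a small move within $\{\Phi=0\}$ avoids them.

For (T2), consider the form $\ip\xi{\Lambda\xi'}$ on vectors $\xi\perp x,\Lambda y$ and $\xi'\perp y,\Lambda^\top x$. If $\xi'$ is in its kernel, then $\Lambda\xi'=ax+b\Lambda y$ for some $a,b$. Pairing with $x$ gives $a=0$. Thus $\xi'=by$, and so $\xi'=0$. The rank is $k-1\geq 2$, and Theorem~\ref{thm:criterion} applies.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $Z=(S^a\times S^a)/\{\pm1\}$. Up to scale, this is the Grassmannian of $2$-planes in $\R^4$ for $a=2$, and it is $\mathrm{SO}(4)$ for $a=3$. Fix $\theta\in(0,\pi/2)$. Take $x=(x_1,x_2)$ and $y=(y_1,y_2)$, where the angle from $x_1$ to $y_1$ is $\theta$ and the angle from $x_2$ to $y_2$ is $\pi-\theta$. The lifts $\pm y$ are equally far from $x$, and they give a simple cut pair. The speeds of the two geodesics in the two factors are $(\theta,\pi-\theta)$ and $(\pi-\theta,\theta)$, so (T1) holds.

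Locally, $\{\Phi=0\}$ is the set where the two angles sum to $\pi$. It has the defining function $\ip{x_1}{y_1}+\ip{x_2}{y_2}$. Choose unit vectors $\xi_r\perp x_r,y_r$. The vectors $(\xi_1,0)$ and $(0,\xi_2)$ lie in both $g^\perp$ and $g'^\perp$, and on them the mixed derivative of the defining function is the identity matrix. This proves (T2).

The standard inclusions place $Z$ as a totally geodesic submanifold of the larger spaces in the statement. In $\mathrm{SO}(l)$, the element $x^{-1}y$ has rotation angles $\theta_i$ equal to $\pi,\pi-2\theta,0,\ldots,0$. It has exactly two logarithms of least norm, which differ in the sign of the angle $\pi$. The exponential map is nonsingular at both, since $|\theta_i|<2\pi$ and $|\theta_i\pm\theta_j|<2\pi$ for $i\neq j$.

In the Grassmannian, the principal angles $\theta_i$ are $\pi/2,\pi/2-\theta,0,\ldots,0$. Exactly one equals $\pi/2$, so there are exactly two minimizing geodesics. Their endpoints are not conjugate, since $|\theta_i|<\pi$ and $|\theta_i\pm\theta_j|<\pi$ for $i\neq j$ (see \cite{BZA}).

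In both cases the pair stays simple, and both geodesics lie in $Z$. Hence $\Phi$ restricts to the corresponding function for $Z$, and $g,g'$ are tangent to $Z$. The pair therefore stays twisted.
\end{proof}

For (iii) and (iv) we construct gadgets directly and apply Proposition~\ref{prop:gadget}. Put $s=K^{-4}$ and $h=K^{-16}$. Number the vertices of $G$, and separately its edges, by consecutive integers starting at $1$. All distances are given by explicit formulas, so (G3) holds with $Y_0=Y$. We now write $\approx$ for equality up to $O(m^{-c})$. By Lemma~\ref{lem:color}, an $O(m^{-c})$-solution suffices for (G2) when $c$ is large.

\begin{proof}[Proof of (iii)]
Write $[a,u,b,v]$ for the point $(a+u,a-u,b+v,b-v,0,\ldots,0)$ of $\R^k/\Z^k$. If two points differ by $[a,u,b,v]$, then half their squared distance is $\Theta(a,u)+\Theta(b,v)$. Here $\Theta$ is $1$-periodic in its first argument, and for $|a|+|u|\leq\frac12$,
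\begin{equation}\label{eqn:torus}
\Theta(a,u)=a^2+u^2,\qquad \Theta(\tfrac12+a,u)=\tfrac14-\max(|a|,|u|)+a^2+u^2 .
\end{equation}
The points $q_i$ are
\begin{gather*}
x_{\gv\ged}=[s\gv,0,s\ged,0]\ \text{ for each incidence},\qquad x_*=[-s,0,-s,0],\qquad w=[\tfrac14,\tfrac18,\tfrac14,-\tfrac18],\\
y_\gv=[\tfrac12+s\gv,0,-s,0],\qquad z_\ged=[-s,0,\tfrac12+s\ged,0],
\end{gather*}
where we include extra points $y_0$ and $z_0$. Let $D$ be their distance matrix, except that $D^2/2$ is decreased by $\kappa_{\gv\ged}h$ on each pair $(x_{\gv\ged},z_\ged)$.

For (G1), move $x_{\gv\ged}$ and $y_\gv$ by $h\alpha_\gv[0,1,0,1]$, move $z_\ged$ by $h\beta_\ged[0,1,0,1]$, and fix the other points. By \eqref{eqn:torus}, every squared distance is then $D^2+O(h^2)$. For pairs containing $w$, this uses the cancellation of the two linear terms. Distinct points $q_i$ are at least $s$ apart, so the errors in distance are $O(h^2/s)$.

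For (G2), write the displacement of each point $q$ as $h[a_q,u_q,b_q,v_q]$ plus a vector in the last $k-4$ coordinates. All displacements are $O(K^2h)$. Terms of size $O(msK^2h)$ and $O(K^4h^2)$ in the squared distances are $O(m^{-c}h)$ and may be dropped.

Let $x$ be $x_*$ or some $x_{\gv\ged}$. By \eqref{eqn:torus}, the pair $(x,y_{\gv'})$ gives $a_x\approx a_{y_{\gv'}}$, unless $x=x_{\gv'\ged}$ for some $\ged$. Using $x_*$ and $y_0$, we find that $a$ is approximately constant over all the points $x$ and $y$. In the same way, $b$ is approximately constant over all the points $x$ and $z$. The pair $(w,x)$ gives
\[
2(a_w-a_x)+(u_w-u_x)+2(b_w-b_x)-(v_w-v_x)\approx0 .
\]
So $u_x-v_x\approx b_0$ for a number $b_0$ independent of $x$. Finally, for $x=x_{\gv\ged}$, the pairs $(x,y_\gv)$ and $(x,z_\ged)$ give $u_x\approx u_{y_\gv}$ and $|v_x-v_{z_\ged}|\approx\kappa_{\gv\ged}$. Thus $\alpha_\gv=u_{y_\gv}-b_0$ and $\beta_\ged=v_{z_\ged}$ form an $O(m^{-c})$-solution.
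\end{proof}

\begin{proof}[Proof of (iv)]
Normalize the metric so that $\cos d(x,y)=|\ip xy|/(|x||y|)$ in homogeneous coordinates, where $\ip xy=\sum_jx_j\bar y_j$. Add a dummy vertex $0$ and a dummy edge $\ged_*=\{-1,-2\}$, neither of which has any incidences. The points $q_i$ are
\[
x_\gv=(1,\ s^2\gv^2,\ s\gv,\ 0,\ldots,0),\qquad y_\ged=(s^2ab,\ 1,\ -s(a+b),\ 0,\ldots,0)\quad\text{for }\ged=\{a,b\}.
\]
Then $\ip{x_\gv}{y_\ged}=s^2(\gv-a)(\gv-b)$. This vanishes at incidences, and otherwise it is real with modulus at least $s^2$. Let $D$ be the distance matrix of these points, except that $D=\pi/2-\kappa_{\gv\ged}h$ at each incidence.

For (G1), add $\sqrt{-1}\,h\alpha_\gv$ to the second coordinate of $x_\gv$ and $\sqrt{-1}\,h\beta_\ged$ to the first coordinate of $y_\ged$. Leave the dummy points fixed. The inner product changes by $\sqrt{-1}\,h(\alpha_\gv-\beta_\ged)$. The norms, which are $1+O(m^2s^2)$, change by $O(h^2)$. So the error in distance is $O(hm^2s^2)$ at incidences and $O(h^2/s^2)$ at the other pairs $(x_\gv,y_\ged)$. For two points of the same kind, the squared distance is a smooth function of the perturbation, and it is even by complex conjugation. It thus changes by $O(h^2)$. Such points are at least a constant times $s^2$ apart, so their distance changes by $O(h^2/s^2)$. All these errors are at most $h/K$ for large $c$.

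For (G2), write the displaced points as $x_\gv+h(0,\xi_\gv,*,\ldots,*)$ and $y_\ged+h(\zeta_\ged,0,*,\ldots,*)$, with complex entries of size $O(K^2)$. Their inner product is
\[
\ip{x_\gv}{y_\ged}+h(\xi_\gv+\bar\zeta_\ged)+O(msK^2h).
\]
The change in the norms affects $\cos d$ by only $O(m^2s^2K^2h)$. If $(\gv,\ged)$ is not an incidence, the imaginary part affects the modulus by $O(K^4h^2/s^2)$, and so $\mathrm{Re}(\xi_\gv+\zeta_\ged)\approx0$. Combining these relations for $(\gv,\ged_*)$, $(0,\ged_*)$ and $(0,\ged)$ gives the same relation at an incidence $(\gv,\ged)$. There we also have $|\xi_\gv+\bar\zeta_\ged|\approx\kappa_{\gv\ged}$. Hence $\alpha_\gv=\mathrm{Im}\,\xi_\gv$ and $\beta_\ged=\mathrm{Im}\,\zeta_\ged$ form an $O(m^{-c})$-solution.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}

\begin{proof}
Let $r=r_0/3$, and fix an $r$-dense set $\{b_1,\ldots,b_J\}\subset Y$. For every choice of $x_1,\ldots,x_J\in X$ and $a_1,\ldots,a_J\in N$, the algorithm forms a map $f$ by choosing
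\[
f(x)\in\underset{y\in N}{\mathrm{argmin}}\ \max_j|d_X(x,x_j)-d(y,a_j)| .
\]
It returns the map of least distortion among these $(n|N|)^J$ candidates.

Let $f^*$ have $r$-dense image. Consider a choice with $d(f^*(x_j),b_j)\leq r$ and $d(a_j,f^*(x_j))\leq\delta$. The points $a_j$ are then $r_0$-dense. Put
\[
E(x)=\max_j|d_X(x,x_j)-d(f^*(x),f^*(x_j))| .
\]
Each $x_j$ has mass $1/n$, so $\|E\|_{L^p(\mu)}\leq2Jn^{1/p}\dis_p(f^*)$. The function that defines $f(x)$ is at most $E(x)+\delta$ at $f^*(x)$, and hence at most $E(x)+2\delta$ at $f(x)$. Lemma~\ref{lem:trilateration}(i) gives $d(f(x),f^*(x))\leq4E(x)+6\delta$. By the triangle inequality,
\[
\dis_p(f)\leq\dis_p(f^*)+\|d(f,f^*)\|_{L^p(\mu)}\leq(1+8Jn^{1/p})\,\dis_p(f^*)+6\delta .\qedhere
\]
\end{proof}

\end{document}
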